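# A Few Hidden Random Deletions Raise the Capacity Against Worst-Case Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary deletion/substitution channels whose error pattern is chosen by an adversary. The adversary knows the code and the transmitted codeword, but its pattern is applied after some random deletions that it does not see. Against a fraction $p_s<1/2$ of substitutions, any unbounded, sublinear number of random deletions raises the capacity to $1-H(p_s)$, while a bounded number does not. Gallager's rate for the random deletion/substitution channel remains achievable when the adversary also chooses all the other deletions. For independent and identically distributed (i.i.d.) deletions of any probability $0<p_d<1$, followed by adversarial substitutions, we obtain a multi-letter capacity formula and show that knowledge of the codeword does not reduce the capacity. As $p_d\to0$, with $p_s$ bounded away from $1/2$, this capacity is $1-H(p_d)-H(p_s)+O(p_d\log\log(1/p_d))$.

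## I. Introduction

A deletion moves every later bit to an unknown position. This is usually treated as a difficulty for the receiver. It is also a difficulty for a jammer, which must know where a bit has gone in order to attack it. In this paper, we show that the second effect can far outweigh the first.

Consider first the channel that independently deletes each bit with probability $p_d$, flips it with probability $p_s$, and keeps it with probability $p_c=1-p_d-p_s$. Dobrushin [2] expressed its capacity $C_{\rm iid}$ as a limit of normalized maximal mutual informations, and Gallager [3] obtained the achievable rate

$$G(p_d,p_s)=1+p_d\log p_d+p_s\log p_s+p_c\log p_c. \tag{1}$$

For deletions alone, this rate is tight to first order as $p_d\to0$ [4], [5]. Kazemi and Duman [1] extend the approach of [4] to substitutions and give the approximation $C_{\rm iid}\approx1-H(p_d)-H(p_s)$ for small $p_d$ and $p_s$. We ask how much of the randomness in their model is needed for this characterization.

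Worst-case errors normally cost more than random ones. Let $R^*(\delta)$ be the largest asymptotic rate of binary codes of relative distance $\delta$. The Elias and Plotkin bounds [6] give

$$R^*(2p_s)<1-H(p_s)\quad(0<p_s<1/2),\qquad R^*(2p_s)=0\quad(p_s\ge1/4). \tag{2}$$

Several relaxations avoid such losses. The rate $1-H(p_s)$ is achievable against substitutions chosen without seeing the codeword [7], [8], and positive rates are achievable against any fraction below one of deletions chosen in this way [9]. With list decoding, the rate $1-H(p_d)$ is achievable against worst-case deletions [10], and it is optimal up to $o(p_d)$ [11]. Other intermediate models are surveyed in [12].

Two works are closest to ours. Dey, Jaggi and Langberg [13] let the adversary observe the codeword through a binary symmetric channel with crossover probability $q$. The capacity is $1-H(p_s)$ if $q>p_s$. If $q<p_s$, the adversary can identify the codeword, and deterministic codes gain nothing over the worst-case model. Khanna and Sudan [14] study a continuous-time channel with random delays, in which it matters whether an adversary sees the delays before choosing the noise. In our setting, the adversary knows the codeword exactly, and the timing errors raise the capacity above that of the channel without them.

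We use deterministic codes, unique decoding and the maximal error probability. The adversary's pattern is applied after the random deletions and is chosen without seeing them. Our results are as follows.

1. Let $p_d,p_s>0$ and $p_d+p_s\le1/2$. Allow at most $p_dn$ deletions and $p_sn$ substitutions, of which only $r$ deletions are random. Every rate below $G(p_d,p_s)$ is attained with error probability $2^{-\Omega(r)}$ (Theorem 1).
2. At every rate above $R^*(2p_s)$, the error probability is at least $2^{-O(r+1)}$ (Theorem 2). Thus $r\to\infty$ is necessary at these rates.
3. With i.i.d. deletions of probability $0<p_d<1$ and adversarial substitutions, the capacity equals that of codes with unlimited secret randomness against an adversary that sees nothing (Theorem 3). It is positive exactly when $p_s<(1-p_d)/2$, and it obeys the approximation of [1] as $p_d\to0$ (Corollaries 2 and 3).

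For example, at $p_s=1/4$, deleting one bit in a thousand at random raises the capacity from zero to more than $0.177$. Our codes are not explicit.

Throughout, logarithms are binary, $H$ denotes entropy or the binary entropy function, $\mathrm{wt}$ is Hamming weight, and $[n]=\{1,\dots,n\}$. Subwords are contiguous. We use the standard estimate

$$\max_j\Pr[\mathrm{Bin}(s,d)=j]\le(sd(1-d))^{-1/2}. \tag{3}$$

We also use Azuma's inequality: a sum of $k$ adapted variables in $[0,s]$ exceeds the sum of their conditional means by $a$ with probability at most $\exp(-2a^2/(ks^2))$. The same bound holds for the lower tail.

## II. System Model

As in [1], we decompose the channel into two stages and index the second by the output positions of the first. The first stage keeps a random set $A=\{a_1<a_2<\cdots\}$ of positions of the codeword $x\in\{0,1\}^n$, producing $x_A$. The second stage applies the adversary's pattern.

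In the *fixed-number model*, $A$ is uniform among the sets of size $m=n-r$. The adversary selects $\phi\in\{\text{keep},\text{flip},\text{delete}\}^m$, and the output is $\phi(x_A)$. The pattern is *admissible* if it has at most $p_dn-r$ deletions and at most $p_sn$ flips.

In the *i.i.d. model*, each position is deleted independently with probability $p_d$. The adversary selects $e\in\{0,1\}^n$, which is admissible if $\mathrm{wt}(e)\le p_sn$. The output is $x_A\oplus e$, with $e$ truncated to the length of $x_A$. We denote the capacity of this model by $C_{\rm wc}$.

The error probability is taken over $A$ and maximized over codewords and admissible patterns. The pattern may therefore depend arbitrarily on the code and the codeword, but not on $A$. This restriction is essential. An adversary that sees $A$, or acts before the deletions, can move two nearby codewords to a common midpoint, which limits the rate to $R^*(2p_s)$.

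For comparison, let $C_{\rm bl}$ be the capacity of the i.i.d. model when the encoder and decoder share an unlimited random key, the message is uniform, and $e$ is independent of both. Clearly $C_{\rm wc}\le C_{\rm bl}$.

## III. Fixing the Number of Random Deletions

An adversary may aim at one wrong codeword, or it may try to give many wrong codewords a small chance each. Our first lemma reduces the problem to the former case. It is a variant of the concentration and union bound arguments in [8], [15].

**Lemma 1.** Let $n\ge12$, let $X,X'$ be independent with law $\mu$ on $\{0,1\}^n$, and let $\mu(\mathcal G)\ge3/4$. Let $\rho_\phi(x,x')\in[0,1]$ be indexed by at most $3^n$ patterns $\phi$. Suppose that $\gamma>0$, $2^{-\gamma n}\le\tau\le1$, and an integer $N$ satisfy

- (a) $N\,\mathbb E\rho_\phi(x,X')\le2^{-2\gamma n}$ for all $x$ and $\phi$;
- (b) $N\Pr[\max_\phi\rho_\phi(X,X')>\tau]\le1/8$.

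Then there is a list of at least $N/2$ words $x_i\in\mathcal G$ such that $\sum_{j\ne i}\rho_\phi(x_i,x_j)\le2\tau/\gamma$ for all $i$ and $\phi$.

*Proof.* Draw $X_1,\dots,X_N$ independently from $\mu$. Fix $i$, $X_i$ and $\phi$, and put $\xi_j=\min\{1,\rho_\phi(X_i,X_j)/\tau\}$ for $j\ne i$. These variables are independent, and their means sum to at most $2^{-\gamma n}$. By convexity,

$$\mathbb E\,2^{\gamma n\sum_j\xi_j}\le\prod_j(1+2^{\gamma n}\mathbb E\xi_j)\le3.$$

Hence $\sum_j\xi_j>2/\gamma$ for some $\phi$ with probability at most $3(3/4)^n\le1/8$. By (b), some $\xi_j$ is truncated for some $\phi$ with probability at most $1/8$. Also, $X_i\notin\mathcal G$ with probability at most $1/4$. On average, at least half of the indices avoid all three events. We choose such an outcome and keep those indices. ∎

Partition $[m]$ into consecutive *windows* $W_1,\dots,W_B$ of length $\ell$, the last possibly shorter, and write $A(W)=\{a_i:i\in W\}$. The next lemma shows that independent deletion patterns seldom place the same input bits in a window.

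**Lemma 2.** For every $\ell\ge1$ and $0<\beta<1$, there are $c_1,r_1>0$ with the following property. If $r_1\le r\le n/2$ and $A,A'$ are independent, then, except with probability $2^{-c_1r}$, at most $\beta n$ windows have $A(W_i)\cap A'(W_i)\ne\emptyset$.

*Proof.* Fix $A'$. Let $D(u)$ and $D'(u)$ count the deletions of the two patterns in $[u]$. Any $u\in A(W_i)\cap A'(W_i)$ satisfies $|D(u)-D'(u)|<\ell$, and different windows give different $u$. It suffices to bound the number of positions satisfying this inequality.

First let the deletions of $A$ be i.i.d. with probability $d=r/n$. Put $J=(24\ell/\beta)^2$, assume $r\ge J$, and cut $[n]$ into at most $2n/s$ segments of length at most $s=\lceil J/d\rceil$. Given the deletions before a segment, (3) bounds the expected count in that segment by

$$\sum_{i=1}^s2\ell\sqrt{\frac2{id}}\le\frac{6\ell s}{\sqrt J}=\frac{\beta s}4.$$

By Azuma's inequality, the total exceeds $\beta n$ with probability at most $\exp(-\beta^2n/(4s))\le\exp(-\beta^2r/(8J))$.

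The number of deletions has mode $r$, and it is below $2r$ with probability at least $1/2$. It therefore equals $r$ with probability at least $1/(4r)$. Conditioning on this event multiplies our bound by at most $4r$, which proves the lemma. ∎

Now fix $p_d,p_s>0$ with $p_d+p_s\le1/2$, and write $G=G(p_d,p_s)$. Let $\mathcal B(x)$ contain the words obtained from $x$ by at most $p_dn$ deletions and at most $p_sn$ flips. For words $u,y$ of lengths $s\ge t$, define

$$F(u,y)=2^s\max_z\ p_d^{\,s-t}\,p_s^{\,\mathrm{wt}(z\oplus y)}\,p_c^{\,t-\mathrm{wt}(z\oplus y)},$$

where $z$ ranges over the length-$t$ subsequences of $u$. Every word of length $t$ has $\sum_{i\le s-t}\binom si$ supersequences of length $s$ [16]. Replacing the maximum by a sum and using $p_d\le1/2$, we obtain, for uniform $U$,

$$\mathbb EF(U,y)\le p_d^{\,s-t}(1-p_d)^t\sum_{i\le s-t}\binom si\le1. \tag{4}$$

If $y\in\mathcal B(x')$ and $y=y_1\cdots y_B$, we can write $x'=u_1\cdots u_B$ so that $y_i$ originates from $u_i$. Since $p_c\ge\max\{p_d,p_s\}$,

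$$\prod_iF(u_i,y_i)\ge2^{nG}. \tag{5}$$

The same holds with a single piece, so Markov's inequality gives, for uniform $X'$ and every $y$,

$$\Pr[y\in\mathcal B(X')]\le2^{-nG}. \tag{6}$$

Fix $0<\epsilon<1$ and $k=\lceil2/\epsilon\rceil$. A *profile* is a list of integers $(s_i,t_i)_{i\le B}$ with $\sum_is_i=n$ and $0\le t_i\le\min\{s_i,\ell\}$. There are at most $\binom{n+B}B(\ell+1)^B$ profiles. We choose the constant $\ell$ so that this is at most $2^{\epsilon n/k}$ for all large $n$.

Let $\bar F_t(u)$ be the mean of $F(u,y)$ over $y\in\{0,1\}^t$. We call $x'$ *regular* if, for every profile, its pieces $u_i$ of lengths $s_i$ satisfy

$$\prod_i\bar F_{t_i}(u_i)\le2^{2\epsilon n}.$$

By (4) and a union bound, at most a fraction $2^{-\epsilon n}$ of all words are irregular. Excluding them is analogous to excluding easily disguised words in [9].

The main step is to bound the number of words that a single pattern can often move into $\mathcal B(x')$. A direct union bound over patterns costs $3^n$. By requiring one pattern to succeed for $k$ different sets $A$, we reduce this cost to $3^{n/k}$.

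We use Finner's inequality [17], in the manner of [18]. If $M_i\ge0$ are functions of independent variables, and each variable enters at most $k$ of the functions, then

$$\mathbb E\prod_iM_i^{1/k}\le\prod_i(\mathbb EM_i)^{1/k}. \tag{7}$$

**Lemma 3.** There are $0<c_2\le\epsilon$ and $r_2$ such that, for $r_2\le r\le n/2$, every regular $x'$ and uniform $X$,

$$\Pr_X\Big[\max_\phi\Pr_A[\phi(X_A)\in\mathcal B(x')]>2^{-c_2r}\Big]\le2^{-n(G-7\epsilon)}.$$

*Proof.* Call $(A^1,\dots,A^k)$ *separated* if $A^1(W_i),\dots,A^k(W_i)$ are pairwise disjoint for all but at most $\epsilon n/\ell$ windows. By Lemma 2 with $\beta=\epsilon/(\ell k^2)$, independent sets are separated except with probability $k^22^{-c_1r}$.

Fix a separated tuple and $k$ profiles. The $j$-th profile gives pieces $u_i^j$ of $x'$ and lengths $t_i^j$. Put

$$F_{ij}(y)=F(u_i^j,y)/\bar F_{t_i^j}(u_i^j)$$

if $y$ has length $t_i^j$, and $F_{ij}(y)=0$ otherwise. Then $F_{ij}\le2^\ell$, and its mean on a uniform word of any fixed length is at most one. Define

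$$M_i=\max_\varphi\prod_{j=1}^kF_{ij}\big(\varphi(X_{A^j(W_i)})\big),$$

where $\varphi$ ranges over the $3^{|W_i|}$ patterns on $W_i$.

If the sets $A^j(W_i)$ are disjoint, the $k$ arguments are independent and uniform for each $\varphi$, so $\mathbb EM_i\le3^{|W_i|}$. For the other windows, $M_i\le2^{k\ell}$. For each $j$, a bit of $X$ lands in at most one window, so it enters at most $k$ of the $M_i$. Thus (7) gives

$$\mathbb E\prod_iM_i^{1/k}\le3^{n/k}2^{\epsilon n}\le2^{2\epsilon n}.$$

Suppose that one $\phi$ satisfies $\phi(X_{A^j})\in\mathcal B(x')$ for all $j$. Split each of these outputs according to the windows. By (5) and regularity, some choice of the $k$ profiles gives $\prod_iM_i^{1/k}\ge2^{n(G-2\epsilon)}$. There are at most $2^{\epsilon n}$ choices, so every separated tuple satisfies

$$\Pr_X[\exists\phi\ \forall j:\ \phi(X_{A^j})\in\mathcal B(x')]\le2^{-n(G-5\epsilon)}. \tag{8}$$

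Set $c_2=\min\{c_1/2,\epsilon\}/k$ and $\tau=2^{-c_2r}$. Consider any $x$ for which some pattern succeeds with probability above $\tau$. A random tuple is separated, and that pattern succeeds on all its members, with probability at least

$$\tau^k-k^22^{-c_1r}\ge\tau^k/2\ge2^{-2\epsilon n}$$

for large $r$. Averaging (8) over the tuple proves the lemma. ∎

**Theorem 1.** Let $p_d,p_s>0$, $p_d+p_s\le1/2$ and $0<R<G(p_d,p_s)$. There are $c,r_0>0$ such that, whenever $r_0\le r\le p_dn$, the fixed-number model has a code of size at least $2^{nR}$ with error probability at most $2^{-cr}$. Under admissible patterns, its decoder either outputs the correct codeword or declares failure.

*Proof.* Take $\epsilon=(G-R)/8$, let $\mu$ be uniform, and let $\mathcal G$ be the set of regular words. Put

$$\rho_\phi(x,x')=\mathbf 1\{x'\in\mathcal G\}\Pr_A[\phi(x_A)\in\mathcal B(x')].$$

Apply Lemma 1 with $N=2\lceil2^{nR}\rceil$, $\gamma=\epsilon$ and $\tau=2^{-c_2r}$. For large $r_0$, and hence large $n$, condition (a) follows from (6) and condition (b) from Lemma 3.

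The decoder outputs the codeword $x$ with $y\in\mathcal B(x)$ if it is unique, and otherwise declares failure. The transmitted codeword always qualifies. Another one qualifies with probability at most $(2/\epsilon)2^{-c_2r}\le2^{-c_2r/2}$. ∎

We next show that an exponential dependence on $r$ is the best possible above the worst-case rate.

**Theorem 2.** Let $0<p_s<1/2$ and $R>R^*(2p_s)$. There is $c'>0$ such that the following holds for all large $n$ and all $0\le r\le n$. For every code of size at least $2^{nR}$ and every decoder, some adversary using at most $p_sn$ flips and no deletions causes error probability at least $\frac14 2^{-c'r}$, even on average over the codewords.

*Proof.* The function $R^*$ is continuous [19], so we can choose $0<\eta<p_s/2$ with $R^*(2p_s-4\eta)<R$. Take a maximal family of disjoint pairs of codewords at distance below $(2p_s-4\eta)n$. The unpaired words have at least this minimum distance, so they form less than half of the code.

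For each pair, choose a word $w$ within distance $(p_s-2\eta)n+1$ of both members. Let $h=\max\{r,\lceil\eta n\rceil\}$. When a member $x$ is sent, the adversary flips according to $x\oplus w$ on the first $n-h$ output positions, and uniformly at random on the remaining $h-r$. This uses at most $p_sn$ flips.

All random deletions fall in the last $h$ positions with probability $\binom hr/\binom nr\ge(\eta/3)^r$. In that event, both members produce the same prefix of $w$ followed by uniform bits, and their average error probability is at least $1/2$. ∎

**Corollary 1.** Let $0<p_s<1/2$ and $r=o(n)$, and let the adversary use flips only. If $r$ is bounded, the capacity is at most $R^*(2p_s)$. If $r\to\infty$, the capacity is $1-H(p_s)$, and the least error probability at any rate strictly between $R^*(2p_s)$ and $1-H(p_s)$ is $2^{-\Theta(r)}$.

*Proof.* Use Theorem 2, and Theorem 1 with arbitrarily small $p_d$. For the remaining upper bound, let the adversary flip a uniform set of $q=\lfloor p_sn\rfloor$ positions. Every output then has conditional probability at most $1/\binom mq$. A code of size $N$ therefore succeeds with average probability at most $2^m/(N\binom mq)$. ∎

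## IV. Capacity with I.I.D. Deletions and Worst-Case Substitutions

To reach capacity at every deletion probability, we need general input distributions. With inputs that have long runs, the adversary may be able to superimpose a second codeword on the output. We counter this with a pilot sequence common to all codewords, in the spirit of watermark codes [20]. The pilot is known to the adversary.

Write $d=p_d$ and $p=p_s/(1-d)$, and assume $0<d<1$ and $0<p<1/2$. For large $\ell$, put $t=\lfloor(1-d)\ell-\ell^{2/3}\rfloor$. For $u\in\{0,1\}^\ell$, let $Z(u)$ be its first $t$ surviving bits, padded with uniform bits if necessary. Define

$$C_\ell=\frac1\ell\max_P\min_Q I(U;Z(U)\oplus V), \tag{9}$$

where $U\sim P$, $V\sim Q$ and the deletions are independent, and $Q$ ranges over the laws on $\{0,1\}^t$ with $\mathbb E\,\mathrm{wt}(V)\le pt$.

We first obtain one decoding metric that works for every noise word.

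**Lemma 4.** For large $\ell$, there are a complement-invariant law $P$, a function $f:\{0,1\}^\ell\times\{0,1\}^t\to[0,\ell]$, and $0\le\lambda\le2/p_s$ such that, for $U\sim P$ and all $y,v$,

$$\mathbb E\,2^{f(U,y)}\le2, \tag{10}$$

$$g(v):=\mathbb Ef(U,Z(U)\oplus v)\ge\ell C_\ell-1-\lambda(\mathrm{wt}(v)-pt), \tag{11}$$

$$\ell C_\ell-\lambda(\tfrac12-p)t\le2. \tag{12}$$

*Proof.* By symmetry and concavity, (9) has a complement-invariant maximizer $P$. For a feasible $Q$, take the information density $\imath(u,y)$ and clip it to $[0,\ell]$, using zero where it is undefined. The resulting $f$ satisfies (10). Since $\imath(u,y)\le-\log P(u)$, clipping reduces the mean by at most

$$\mathbb E\log(1+2^{-\ell}/P(U))\le1.$$

The functions with values in $[0,\ell]$ that satisfy (10) form a compact convex set, and $\mathbb E_Qg(V)$ is bilinear in $f$ and $Q$. By the minimax theorem, a single $f$ has $\mathbb E_Qg(V)\ge\ell C_\ell-1$ for all feasible $Q$. Linear programming duality gives (11) for some $\lambda\ge0$.

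Taking $v=0$ gives $\lambda\le(\ell+1)/(pt)\le2/p_s$. For uniform $V$, the output is independent of $U$, so $\mathbb Eg(V)\le1$ by (10) and Jensen's inequality. Averaging (11) gives (12). ∎

For the construction, set

$$\ell=\lceil\log^8n\rceil,\quad h=\lceil\log^2n\rceil,\quad L=h\ell,\quad B=\lfloor n/L\rfloor,\quad K=\lceil n^{0.1}\rceil.$$

A codeword consists of $B$ *frames*, each made of $h$ *units* of length $\ell$, followed by zeros. Let $\omega_b$ be the deletion pattern in frame $b$, and let $T_b$ count the survivors of the first $b$ frames. Let $e^{(b)}$ be the $3L$ bits of $e$ after position $T_{b-1}$. Partition $[B-2]$ into *cells* of $K$ consecutive indices, the last possibly shorter.

The next lemma shows that the adversary can do little better than to use the same noise on every frame of a cell.

**Lemma 5.** For $b\le B-2$ and $v\in\{0,1\}^{3L}$, let $\psi_b(v)\in[0,1]$ be a function of $v,\omega_b,\omega_{b+1},\omega_{b+2}$. Put

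$$\Gamma(\psi)=\sum_{\text{cells }\mathcal K}\max_v\sum_{b\in\mathcal K}\mathbb E_\omega\psi_b(v).$$

For $n$ sufficiently large in terms of $d$, and every $e$,

$$\Pr\Big[\sum_b\psi_b(e^{(b)})>\Gamma(\psi)+B/\log n\Big]\le1/n.$$

*Proof.* Group the cells into consecutive *epochs* of $K^4$ cells, the last possibly shorter. Discard the first $K^3$ cells and the last cell of each epoch. This removes $O(B/K)$ terms.

Condition on the deletions before an epoch. Let $b_0$ be the first index of a retained cell, and let $b$ belong to that cell. Then $T_{b_0-1}$ is a constant plus a binomial variable with at least $K^4L$ trials, and $T_{b-1}$ exceeds it by an independent amount of at most $KL$.

By unimodality, shifting a binomial law by one changes it in total variation by its largest point probability. By (3), the laws of $e^{(b)}$ and $e^{(b_0)}$ are therefore within $O(\sqrt L/K)$. Moreover, $e^{(b)}$ is independent of $\omega_b,\omega_{b+1},\omega_{b+2}$. The conditional mean of the sum over the cell is thus at most its term in $\Gamma(\psi)$ plus $O(\sqrt L)$.

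Each epoch's retained sum lies in $[0,K^5]$ and does not depend on the deletions of later epochs. By Azuma's inequality, these sums exceed their conditional means by a total of $B/(2\log n)$ with probability $\exp(-\Omega(B/(K^5\log^2n)))\le1/n$. The other errors total $O(B\sqrt L/K)=o(B/\log n)$. ∎

We now describe the code. Fix $0<\epsilon<1/4$. Give unit $j$ of frame $b$ an independent *label* $\pi_{bj}$, equal to $0,+1,-1$ with probabilities $1-\epsilon,\epsilon/2,\epsilon/2$. Given the labels, let $\mu_\pi$ be the following law on codewords. Units labeled $+1$ are all zeros, units labeled $-1$ are all ones, and the remaining units $x_{bj}$ are independent with law $P$.

A word $w=w_1\cdots w_h$, with $w_j\in\{0,1\}^t$, *matches* frame $b$ if

$$\sum_j\pi_{bj}\,(t-2\,\mathrm{wt}(w_j))\ge\epsilon^2ht. \tag{13}$$

For a word $w$ of any length, define

$$s_b(x,w)=\sum_{j:\pi_{bj}=0}\max_{w'}f(x_{bj},w')\in[0,L],$$

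where $w'$ ranges over the length-$t$ subwords of $w$ and an empty maximum is zero. The *score* $S(x,y)$ is the largest value of $\sum_{b\in I}s_b(x,w^b)$. Here $I\subseteq[B]$, and the $w^b$ are disjoint length-$ht$ subwords of $y$ such that $w^b$ matches frame $b$.

**Definition.** For $b\le B-2$ and $v\in\{0,1\}^{3L}$, let $y^{(b)}(v)$ be the survivors of frames $b,b+1,b+2$ of $x$, with a prefix of $v$ added. Let $w$ be its first $ht$ bits, let $\nu$ be the weight of the first $ht$ bits of $v$, and put $\Lambda(\nu)=LC_\ell-\lambda(\nu-pht)$. Frame $b$ is *sound* for $v$ if:

- (S1) every unit of frames $b$ and $b+1$ has between $t$ and $t+3\ell^{2/3}$ survivors;
- (S2) $s_b(x,w)\ge(1-\epsilon)\Lambda(\nu)-\epsilon L$, and $w$ matches frame $b$ if $\nu\le(\frac12-\epsilon)ht$;
- (S3) no subword starting among the survivors of frame $b$ matches a frame $b'<b$;
- (S4) no such subword matches a frame $b'>b+1$.

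Under (S1), every length-$ht$ subword starting in frame $b$ ends by frame $b+1$.

**Lemma 6.** For large $n$, there are labels $\pi$ and a set $\mathcal G$ with $\mu_\pi(\mathcal G)\ge3/4$ such that the following holds uniformly over $x\in\mathcal G$ and $e$. With probability at least $1-2/n$, all but $o(B)$ frames $b$ are sound for $e^{(b)}$.

*Proof.* Let the labels be random, and let $\xi_b$ denote the labels and contents of frame $b$. First fix $v$ and all $\xi_{b'}$ with $b'\notin\{b,b+1\}$. We claim that frame $b$ is unsound with probability at most some $\delta_n=o(1)$, uniformly in these choices.

Condition (S1) fails with probability at most $4h\exp(-2\ell^{1/3})$. Let $\sigma_j$ count the survivors of the first $j$ units of frame $b$. Under (S1),

$$0\le\sigma_j-jt\le3h\ell^{2/3}=o(t). \tag{14}$$

Let $v^j$ be the $t$ bits of $v$ after position $\sigma_{j-1}$. Given the earlier units and their deletions, the variable

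$$\mathbf 1\{\pi_{bj}=0\}\,f(x_{bj},Z(x_{bj})\oplus v^j)$$

has mean $(1-\epsilon)g(v^j)$. By Azuma's inequality, the sum of these variables over $j<h$ is at least $(1-\epsilon)\sum_{j<h}g(v^j)-\epsilon L/2$ with probability $1-o(1)$. Under (S1), no padding occurs, and the $v^j$ with $j<h$ occupy disjoint parts of $[ht]$. The sum is then at most $s_b(x,w)$, while (11) gives $\sum_{j<h}g(v^j)\ge\Lambda(\nu)-O(\ell+h)$. This gives the first part of (S2).

By (14), the statistic in (13) equals $\sum_j|\pi_{bj}|(t-2\,\mathrm{wt}(v_j))+o(ht)$, where $v_j$ is the $j$-th length-$t$ block of $v$. This sum has independent terms and mean $\epsilon(ht-2\nu)$. The mean is at least $2\epsilon^2ht$ if $\nu\le(\frac12-\epsilon)ht$, so the second part of (S2) also holds with probability $1-o(1)$.

For (S3) and (S4), fix deletions satisfying (S1), a starting position and $b'$. The $2h$ units of frames $b,b+1$ are independent and have complement-invariant laws. Each therefore contributes an independent symmetric term, of absolute value at most $\ell$, to the statistic for $b'$. A match has probability $\exp(-\Omega(h))$. A union bound over at most $LB\le n$ choices proves the claim.

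We now make the estimate uniform in $v$. Let $\psi_b^-(v)$ indicate that one of (S1)–(S3) fails, and let $\psi_b^+(v)$ indicate that (S1) holds and (S4) fails. The variable $\mathbb E_\omega\psi_b^-(v)$ depends only on $\xi_{\le b+1}$ and has conditional mean at most $\delta_n$ given $\xi_{<b}$. Similarly, $\mathbb E_\omega\psi_b^+(v)$ depends only on $\xi_{\ge b}$ and has conditional mean at most $\delta_n$ given $\xi_{>b+1}$.

Apply Azuma's inequality separately to the even and odd indices of a cell, in increasing order for $\psi^-$ and decreasing order for $\psi^+$. This gives

$$\Pr\Big[\sum_{b\in\mathcal K}\mathbb E_\omega\psi_b^\pm(v)>K\delta_n+2K^{3/4}\Big]\le2\exp(-2\sqrt K).$$

There are at most $n2^{3L}$ pairs $(\mathcal K,v)$, and $L=o(\sqrt K)$. Hence, with probability $1-o(1)$, both $\Gamma(\psi^-)$ and $\Gamma(\psi^+)$ are at most $(B/K+1)(K\delta_n+2K^{3/4})=o(B)$. Fix labels for which the set $\mathcal G$ of words with this property has measure at least $3/4$, and apply Lemma 5 twice. ∎

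**Theorem 3.** For $0<p_d<1$ and $0<p_s<(1-p_d)/2$, the sequence (9) converges, and

$$C_{\rm wc}=C_{\rm bl}=\lim_{\ell\to\infty}C_\ell.$$

*Proof.* We begin with achievability. Fix $\pi$ and $\mathcal G$ from Lemma 6, and put $\theta=C_\ell-(3+2/p_s)\epsilon$. The decoder looks for a unique codeword with score at least $\theta n$. Suppose that $x\in\mathcal G$ is sent, that $e$ is admissible, and that all but $o(B)$ frames are sound.

*The transmitted word.* The weights $\nu_b$ of the sound frames come from disjoint parts of $e$, so they sum to at most $p_sn=phtB+o(n)$. Thus

$$\sum_{b\text{ sound}}\Lambda(\nu_b)\ge nC_\ell-o(n).$$

By (12), a frame with $\nu_b>(\frac12-\epsilon)ht$ has $\Lambda(\nu_b)\le2h+\lambda\epsilon L$. Omit these frames, and use the first $ht$ output bits of every other sound frame. By (S2),

$$S(x,y)\ge n\big(C_\ell-(2+\lambda)\epsilon\big)-o(n)\ge\theta n.$$

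*The other words.* Consider any collection of subwords in the definition of $S(x',y)$. Only $O(1)$ of them start in each frame. Those that start outside the sound frames therefore contribute $o(n)$. By (S1), (S3) and (S4), every other $w^b$ lies in the output of frames $b-1,b,b+1$. Hence, simultaneously for all $x'$,

$$S(x',y)\le\widetilde S(x')+o(n),\qquad\widetilde S(x')=\sum_{b\le B-2}s_{b+1}\big(x',y^{(b)}(e^{(b)})\big). \tag{15}$$

*Selecting the code.* Define, without conditioning on soundness,

$$\rho_e(x,x')=\Pr_\omega[\widetilde S(x')\ge(\theta-\epsilon)n].$$

For $X'\sim\mu_\pi$ and any word $w$ of length at most $3L$, (10) gives $\mathbb E\,2^{s_b(X',w)}\le(6L)^h$. The frames of $X'$ are independent, and $(6L)^{hB}=2^{o(n)}$. By Markov's inequality,

$$\mathbb E\rho_e(x,X')\le2^{-(\theta-\epsilon)n+o(n)}. \tag{16}$$

Next take $\psi_b(v)=s_{b+1}(X',y^{(b)}(v))/L$. Bounding each maximum over $v$ by a sum and using Jensen's inequality gives

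$$\mathbb E_{X'}2^{L\Gamma(\psi)}\le2^{3L(B/K+1)}(6L)^{hB}=2^{o(n)}.$$

If $L\Gamma(\psi)\le(\theta-2\epsilon)n$, then Lemma 5 gives $\rho_e(x,X')\le1/n$ for every $e$. Therefore

$$\Pr[\max_e\rho_e(x,X')>1/n]\le2^{-(\theta-2\epsilon)n+o(n)}. \tag{17}$$

We may assume $\theta>4\epsilon$, since otherwise a single codeword suffices. By (16) and (17), Lemma 1 applies with $N=\lfloor2^{(\theta-4\epsilon)n}\rfloor$, $\gamma=\epsilon$ and $\tau=1/n$. The resulting code has rate at least $C_\ell-O(\epsilon)-o(1)$, and by (15) its error probability is at most $(2+2/\epsilon)/n$.

*Converse.* Now fix any large $\ell$, independent of $n$. Mutual information is concave in $P$ and convex in $Q$, so some feasible $Q$ keeps the mutual information in (9) at most $\ell C_\ell$ for every $P$.

Let $e$ consist of $J=\lfloor(1-\epsilon)(1-d)n/t\rfloor$ independent samples $V_b\sim Q$, followed by zeros. This word is admissible with probability $1-o(1)$. Every reliable code for the blind model therefore remains reliable against it.

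Condition on the shared key, and extend the input $X$ by infinitely many zeros. Let $Y_b$ be the $b$-th block of $t$ output bits, and let $i_b$ be the input position of its last bit, with $i_0=0$. With probability $1-o(1)$, the actual output $Y$ consists of $Y_1,\dots,Y_J$ and at most $2\epsilon n$ more bits. Consequently,

$$I(X;Y)\le\sum_{b\le J}I(X;Y_b,i_b\mid Y_{<b},i_{<b})+2\epsilon n+o(n).$$

Let $U_b$ be the $\ell$ input bits after $i_{b-1}$, and put $\widetilde Y_b=Z(U_b)\oplus V_b$, using the actual deletions. These deletions and $V_b$ are independent of $X$ and of the past, so

$$I(X;\widetilde Y_b\mid Y_{<b},i_{<b})\le\ell C_\ell.$$

Since $\Pr[Y_b\ne\widetilde Y_b]\le\exp(-2\ell^{1/3})$, we have $H(Y_b\mid\widetilde Y_b)=O(1)$. The increment $i_b-i_{b-1}$ has mean at most $\ell$, and hence entropy $O(\log\ell)$. Each summand is thus at most $\ell C_\ell+O(\log\ell)$.

Apply Fano's inequality, let $n\to\infty$ and $\epsilon\to0$, and then let $\ell$ grow. Reliable codes have asymptotic rate at most $\liminf_\ell C_\ell$, even along a subsequence of block lengths. In the achievability part, $\lceil\log^8n\rceil$ takes every large integer value. Hence $\limsup_\ell C_\ell\le\liminf_\ell C_\ell$, and both capacities equal the limit. ∎

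Theorem 3 allows lower bounds on $C_{\rm wc}$ to be proved with secret random codebooks.

**Corollary 2.** For $0<p_d<1$ and $p_s>0$, we have $C_{\rm wc}>0$ if and only if $p_s<(1-p_d)/2$.

*Proof.* If $p_s\ge(1-d)/2$, the adversary can add uniform bits to the first $(1-\epsilon)(1-d)n$ positions, staying within budget with probability $1-o(1)$. Letting $\epsilon\to0$ gives zero capacity.

Otherwise, put $\kappa=1-d-2p_s>0$. Use a secret codebook of independent uniform bits, each repeated $k^2$ times, and group the repeated bits $k$ at a time. The decoder tries all choices for the output lengths of the groups, of which there are at most $(k^3+1)^{n/k^3}$. It splits each group into $k$ nearly equal pieces and correlates the pieces with the candidate's bits, in $\pm1$ notation.

For the true group lengths, each boundary within a group is misplaced by $O(k^{3/2})$ in mean. Thus $O(n/\sqrt k)$ positions are misassigned, with high probability. For large fixed $k$, the true codeword then has correlation at least $\kappa n/2$.

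For an independent codeword and fixed lengths, this correlation has probability at most $\exp(-\kappa^2n/(8k^2))$. A union bound gives a positive rate for large $k$. Hence $C_{\rm bl}>0$, and Theorem 3 applies. ∎

Finally, we turn to small deletion probabilities, for which we need an upper bound on $C_{\rm iid}$. We do not invoke the one in [1]. The remainder in [1, Theorem 1] contains a factor $(2\mathrm e)^{t-1}$, in its notation, whose logarithm has the same order as the entropy terms. We instead give a direct proof, using block boundaries as side information as in [21].

**Lemma 7.** Fix $p_0<1/2$. As $d\to0$, uniformly for $p\le p_0$,

$$C_{\rm iid}\le1-H(p)-H(d)+O(d\log\log(1/d)).$$

*Proof.* Consider a block $X$ of length $T$, with any distribution, that suffers exactly one deletion at a uniform position $J$, followed by independent flips of probability $p$. Then

$$I(X;Y)=H(Y)-(T-1)H(p)-\log T+H(J\mid X,Y). \tag{18}$$

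Put $\kappa=1-2p_0$. Cut $[T-1]$ into segments of length $s=\lceil a\log T\rceil$ and a remainder, where $a$ is a large constant. Call a segment *flat* if fewer than $s/8$ of its indices $i$ have $X_i\ne X_{i+1}$, and let $\Phi$ count the flat segments.

Let $\mathcal E$ be the event that $Y$ has fewer than $(1/2-\kappa^2/8)s$ changes within a given segment. If the segment is flat, $\mathcal E$ has probability at least $1/2$ by Chebyshev's inequality. For a uniform word, its probability is at most $2^{-2\alpha s}$, where $\alpha=\alpha(p_0)>0$. The variational formula for relative entropy, applied to $\alpha s\mathbf 1_{\mathcal E}$, bounds the entropy of this output segment by

$$s-\alpha s\Pr[\mathcal E]+\log(1+2^{-\alpha s}).$$

Summing over the segments gives $H(Y)\le T-\alpha s\,\mathbb E\Phi/2+O(1)$.

Deleting position $j$ or position $j'>j$ gives words that differ exactly at the changes of $X$ in $[j,j')$. If $j'-j\ge(\Phi+2)s$, this interval contains a segment that is not flat. The wrong word is then at least as close to $Y$ as the correct one with probability at most $\exp(-\kappa^2s/16)\le T^{-2}$. A nearest-word estimate therefore locates $J$ within $(\Phi+2)s$, except with probability $1/T$. Thus

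$$H(J\mid X,Y)\le\mathbb E\log(2(\Phi+2)s)+2\le\log s+\mathbb E\Phi+4.$$

For large $T$, (18) is consequently at most $T(1-H(p))-\log T+O(\log\log T)$.

A block with any other number of deletions carries at most $T(1-H(p))$ bits. Revealing the block boundaries to the receiver gives

$$C_{\rm iid}\le1-H(p)-d(1-d)^{T-1}\big(\log T-O(\log\log T)\big).$$

Taking $T=\lceil1/(d\log(1/d))\rceil$ proves the lemma. ∎

**Corollary 3.** Fix $p_0<1/2$. As $p_d\to0$, uniformly for $0<p_s\le p_0$,

$$C_{\rm wc}=1-H(p_d)-H(p_s)+O(p_d\log\log(1/p_d)).$$

The same estimate holds for the capacity of the fixed-number model whenever $r\to\infty$ and $r=o(n)$.

*Proof.* Use a secret uniform codebook and the decoder of Theorem 1, with a slightly enlarged deletion budget. By (6), $C_{\rm bl}\ge G$. Taking i.i.d. noise in (9) and using Dobrushin's formula [2] gives $\lim_\ell C_\ell\le C_{\rm iid}$. Hence Theorem 3 gives

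$$G\le C_{\rm wc}\le C_{\rm iid}.$$

Now $G=1-H(d)-(1-d)H(p)=1-H(p_d)-H(p_s)+O(p_d)$, so Lemma 7 proves the first statement.

In the fixed-number model, Theorem 1 gives the lower bound $G$. For the upper bound, the adversary simulates the i.i.d. channel with slightly smaller error probabilities. It draws the total number of deletions and places those beyond the first $r$ uniformly. The simulation is admissible with probability $1-o(1)$, and Lemma 7 applies. ∎

## V. Conclusions

We showed that the approximation $1-H(p_d)-H(p_s)$ needs very little randomness in the channel. An adversary that knows the codeword may choose every substitution and almost every deletion, provided that it acts after an unbounded number of hidden random deletions. Above the worst-case rate for substitutions, a bounded number is insufficient.

With i.i.d. deletions, the capacity against worst-case substitutions equals the capacity against blind ones. By (2) and Corollary 3, it is discontinuous at $p_d=0$ for every $0<p_s<1/2$. We leave open the construction of efficient codes and the exact constant in the error exponent as a function of the rate.
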